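# A critical exponent for ranking calibrated forecasts by their CRPS distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Average scores say little about extremes, and it has therefore been proposed to compare calibrated forecasts through the distribution of their Continuous Ranked Probability Score (CRPS). Such a comparison should never penalize a calibrated forecaster for acquiring more information.

We determine how far moments and tails of the CRPS meet this requirement. There is a constant $p_*$, with $6/5\le p_*<25/18$, such that additional information never increases the $p$-th moment of the CRPS of a calibrated forecast if and only if $1\le p\le p_*$. For generalized Pareto observations with tail index $\gamma\in(0,1)$, this yields a phase transition at $\gamma_*=1/p_*>0.72$. If $\gamma\ge\gamma_*$, the tail constants of the scores, when they exist, are ordered consistently with nested information sets. For every $\gamma<\gamma_*$, we construct an example in which the order is reversed. The constant $p_*$ is characterized by a variational inequality, but its exact value is not determined.

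## 1. Introduction

A probabilistic forecast with cumulative distribution function (cdf) $F$ is commonly compared with an observation $y$ through
$$
S_F(y)=\mathrm{CRPS}(F,y)=\int_{-\infty}^{\infty}\big(F(x)-\mathbf 1\{y\le x\}\big)^2\,dx. \tag{1}
$$
One reason to average this score is that the average rewards information. If two forecasters issue the correct conditional distributions given nested information sets, the better informed one has the lower expected score. This holds for every proper scoring rule; see DeGroot and Fienberg (1983), Bröcker (2009) and Holzmann and Eulert (2014, Corollary 4).

Averages are less useful for extreme events. Taillardat et al. (2019) showed that a forecast with the wrong tail can have an almost optimal expected CRPS, even after weighting. Brehmer and Strokorb (2019) extended this to general proper scores, and Allen et al. (2025) to families of scores. The remedies on offer include tail calibration (Allen et al., 2025) and the scoring of normalized upper order statistics (Bladt and Øhlenschlæger, 2026).

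The remedy of Taillardat et al. (2019) is to examine the whole distribution of $\mathrm{CRPS}(F,Y)$; see also Bessac and Naveau (2021). They link the tail of the score to that of the observations. They also introduce an index which orders their benchmark forecasters by information in simulations, and they leave its theoretical justification open. This raises a basic question: does any feature of the CRPS distribution that stresses large scores still reward information? Powers of the CRPS are not proper, so the classical argument does not apply. We know of no earlier result establishing this monotonicity for a moment other than the first.

In this work, we answer the question for moments and for Pareto tail constants. The moments that respect information form an interval $[1,p_*]$, which extends beyond the mean but stops well before the second moment. The same number $p_*$ determines the tail indices for which the tail constant of the CRPS orders nested calibrated forecasts correctly.

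Section 2 treats moments, together with weighted and transformed scores. Section 3 treats tails and gives the counterexample. Section 4 discusses the scope of the results. The remaining proofs are in the appendices.

## 2. Moments of the CRPS and the information set

### 2.1. Nested calibrated forecasts

Let $Y$ be a real random variable and let $\mathcal A_1\subset\mathcal A_2$ be $\sigma$-algebras. We call the calibrated forecasts $F_i=\mathcal L(Y\mid\mathcal A_i)$, $i=1,2$, a *nested pair*. Their scores are $\mathcal S_i=\mathrm{CRPS}(F_i,Y)\in[0,\infty]$.

**Definition 1.** An exponent $p>0$ is *admissible* if
$$
\mathbb E\,\mathcal S_2^{\,p}\le \mathbb E\,\mathcal S_1^{\,p} \tag{2}
$$
for every nested pair on every probability space.

Throughout, $J$ is a non-degenerate compact interval and $\mathcal P(J)$ is the set of distributions on $J$. We write $\mathcal D(J)$ for those with a continuous, strictly positive density on $J$. Put
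$$
M_p(F)=\int S_F(y)^p\,dF(y).
$$
The following is a version of the classical link between information and concavity (DeGroot, 1962).

**Lemma 1.** *For $p>0$, the following are equivalent: (i) $p$ is admissible; (ii) inequality (2) holds whenever $Y$ is bounded; (iii) $M_p$ is concave on $\mathcal P(J)$ for one, and hence every, $J$.*

### 2.2. The critical exponent

**Theorem 1.** *There is a constant $p_*\in[6/5,\,25/18)$ such that $p>0$ is admissible if and only if $1\le p\le p_*$.*

Appendix A reduces admissibility to the non-negativity of an explicit quadratic form. We then prove three facts.

- No $p<1$ and no $p\ge 25/18$ is admissible (Appendix B).
- The exponent $6/5$ is admissible (Appendix C).
- If $p>1$ is admissible, then so is every exponent in $(1,p)$ (Appendix D).

Concavity is preserved under pointwise limits, so the admissible exponents form a closed subset of $(0,\infty)$. Theorem 1 follows.

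The third fact is what makes the transition sharp. It is not a consequence of Hölder's inequality, since an inequality between the $p$-th moments of two variables does not order their lower moments.

### 2.3. Weighted and transformed scores

Threshold weighting (Gneiting and Ranjan, 2011) leaves $p_*$ unchanged. Insert in (1) a locally integrable weight $\omega\ge0$ that is not almost everywhere zero, and let $W$ be a primitive of $\omega$. By a change of variables, the weighted score is the ordinary CRPS for the outcome $W(Y)$. Hence (2) holds for the weighted score when $1\le p\le p_*$. Conversely, any bounded counterexample can be placed in the range of $W$ by an affine map and pulled back by a right inverse of $W$.

Nor can the barrier be passed by replacing the power with a function that behaves like a power only for large scores.

**Corollary 1.** *Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing and regularly varying at infinity with index $p>0$. If $\mathbb E\psi(\mathcal S_2)\le\mathbb E\psi(\mathcal S_1)$ for every nested pair with bounded $Y$, then $1\le p\le p_*$.*

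Within the admissible range, the $p$-th moment can also be protected against miscalibrated forecasts. With $X\sim F$, define
$$
R_p(F,y)=S_F(y)^p+p\,\mathbb E_F\Big[S_F(X)^{p-1}\big\{|X-y|-S_F(X)-S_F(y)\big\}\Big].
$$

**Corollary 2.** *Let $p\ge1$. For compactly supported $F$, one has $\int R_p(F,y)\,dF(y)=M_p(F)$. The rule $R_p$ is proper on the compactly supported distributions if and only if $p\le p_*$.*

The passage from a concave entropy to a proper score is standard (Gneiting and Raftery, 2007, Theorem 1). The scores of Bolin and Wallin (2023) include those whose entropy is a concave increasing function of $M_1$. What is new here is that $M_p$ itself is an entropy.

## 3. The tail of the CRPS distribution

### 3.1. A critical tail index

Let $0<\gamma<1$. Suppose that $Y\ge0$ is tail equivalent to the generalized Pareto distribution $\mathrm{GP}(1,\gamma)$, whose survival function is $(1+\gamma y)^{-1/\gamma}$. This means that $\mathbb P(Y>x)\sim cx^{-1/\gamma}$ for some $c>0$.

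For a nested pair, let $\underline\tau_i$ and $\overline\tau_i$ be the lower and upper limits of
$$
\frac{\mathbb P(\mathcal S_i>x)}{\mathbb P(Y>x)},\qquad x\to\infty.
$$
When they agree, we call their common value $\tau_i$ the *tail constant*. The climatological forecast $G=\mathcal L(Y)$ has tail constant $1$, because $S_G(y)-y$ is bounded on $[0,\infty)$; compare Taillardat et al. (2019, Section 3.2). The perfect forecast has tail constant $0$. One may therefore hope to read $1-\tau_i$ as a skill score for extremes.

**Theorem 2.** *Let $0<\gamma<1$ and $\gamma_*=1/p_*\in(0.72,\,5/6]$.*

*(a) If $\gamma\ge\gamma_*$, then $\underline\tau_2\le\overline\tau_1$ for every $Y$ as above and every nested pair. In particular, $\tau_2\le\tau_1$ when both exist.*

*(b) If $\gamma<\gamma_*$, there is a nested pair of absolutely continuous forecasts, with $Y\sim\mathrm{GP}(1,\gamma)$, such that $\tau_2>\tau_1>0$. Moreover, $\mathbb P(\mathcal S_2>x)=(\tau_2/\tau_1)\,\mathbb P(\mathcal S_1>x)$ for every $x\ge1/\gamma$.*

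Part (a) is proved in Appendix E. The following construction proves part (b).

### 3.2. A counterexample with generalized Pareto observations

The construction is a scale mixture, like the Gamma–exponential benchmark of Taillardat et al. (2019), and it has the same climatology. As in Breiman (1965), a Pareto scale turns a moment into a tail constant.

Let $\alpha=1/\gamma>p_*$. The functional $M_\alpha$ is weakly continuous (Appendix A) and is not concave. It is therefore not midpoint concave, and by density there are $P_0,P_1\in\mathcal D([1,2])$ with
$$
m_1:=M_\alpha\Big(\frac{P_0+P_1}2\Big)<\frac{M_\alpha(P_0)+M_\alpha(P_1)}2=:m_2 .
$$
Let $K$ be a fair coin, draw $Z$ from $P_K$, and put $\mu=\mathbb EZ^\alpha>1$. Take three further variables, independent of each other and of $(K,Z)$:

- a scale $\Delta$ with $\mathbb P(\Delta>x)=x^{-\alpha}$ for $x\ge1$;
- a Bernoulli variable $I$ with mean $1/\mu$;
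- a variable $V_0$ on $[1,2]$ with density $(\mu-1)^{-1}\alpha x^{-\alpha-1}\mathbb E[Z^\alpha\mathbf 1\{Z>x\}]$.

Define
$$
V=I\Delta Z+(1-I)V_0,\qquad Y=\frac{V-1}{\gamma},\qquad \mathcal A_1=\sigma(I,\Delta),\qquad\mathcal A_2=\sigma(I,\Delta,K).
$$
The density of $\Delta Z$ is $\alpha x^{-\alpha-1}\mathbb E[Z^\alpha\mathbf 1\{Z\le x\}]$. Hence $V$ has density $\alpha x^{-\alpha-1}$ on $[1,\infty)$, and $Y\sim\mathrm{GP}(1,\gamma)$.

On $\{I=0\}$, both scores are at most $1/\gamma$. On $\{I=1\}$, we have $\mathcal S_i=\Delta U_i/\gamma$, where $U_1=S_{(P_0+P_1)/2}(Z)$ and $U_2=S_{P_K}(Z)$. These variables lie in $[0,1]$ and satisfy $\mathbb EU_i^\alpha=m_i>0$. Conditioning on $U_i$ gives
$$
\mathbb P(\mathcal S_i>x)=\frac{m_i}{\mu}\,(\gamma x)^{-\alpha},\qquad x\ge1/\gamma .
$$
Thus $\tau_i=m_i/\mu$, which proves Theorem 2(b). ∎

The reversal can be large. Take $\gamma=1/4$, the value used in the simulations of Taillardat et al. (2019). Let $P_0$ and $P_1$ approach $\frac89\delta_1+\frac19\delta_2$ and $\frac19\delta_1+\frac89\delta_2$. Then
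$$
\frac{\tau_2}{\tau_1}\longrightarrow 4^4\Big\{\frac19\Big(\frac89\Big)^8+\frac89\Big(\frac19\Big)^8\Big\}>11 .
$$
The better informed forecaster thus exceeds every high score level more than eleven times as often.

## 4. Discussion

The proposal to look beyond the mean CRPS has a rigorous basis, but a narrow one. Moments up to order $p_*$ respect information without any distributional assumption. No higher moment does, and neither threshold weights nor regularly varying transformations move this limit. The tail constant is guaranteed to respect information only for tails much heavier than those usually fitted to weather data.

The results concern population quantities and guarantees over all nested pairs. A particular parametric family may be ordered correctly outside the admissible range. The results also concern the unconditional distribution of the score, so they make no claim about the Cramér–von Mises index of Taillardat et al. (2019), which conditions on a large observation.

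The exact value of $p_*$ remains open. By Lemma 2 and Appendix D, checking the quadratic form (4) at any single exponent between our bounds would improve one of them.

## Appendix A. Concavity and the second variation

If $F_n\to F$ weakly in $\mathcal P(J)$, then $\sup_y|S_{F_n}(y)-S_F(y)|\le2\int|F_n-F|\,dx\to0$. Since $S_F$ is continuous, $M_p$ is weakly continuous on $\mathcal P(J)$. The convex set $\mathcal D(J)$ is dense in $\mathcal P(J)$. An increasing affine map of the outcome multiplies all scores by its slope, so the choice of $J$ is immaterial.

**Proof of Lemma 1.** Clearly (i) implies (ii). To deduce (iii) from (ii), draw $Y$ from a mixture of two laws, take $\mathcal A_1$ trivial, and let $\mathcal A_2$ reveal the component.

Assume (iii). If $Y\in J$, then $\mathbb E\mathcal S_i^p=\mathbb EM_p(F_i)$ and $F_1=\mathbb E[F_2\mid\mathcal A_1]$, so Jensen's inequality gives (2). For general $Y$, apply this to $\max\{-n,\min(Y,n)\}$. The corresponding scores are the integrals (1) restricted to $[-n,n]$, and monotone convergence gives (2). ∎

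From now on, an integral with no indicated measure is a Lebesgue integral over $J$. Fix $F\in\mathcal D(J)$ and put
$$
r=p-1,\quad S=S_F,\quad w=S^r,\quad \bar w=\int w\,dF,\quad k(x,y)=F(x)-\mathbf 1\{y\le x\}.
$$
Then $S>0$ and $S'=2F-1$. For $a$ in the Sobolev space $H^1(J)$, write
$$
h=a',\qquad z=\frac{aS'}{S},\qquad B(a)=\sum_{x\in\partial J}S(x)^{r-1}a(x)^2 .
$$
We call $a$ *centered* if $\int a\,dF=0$. In that case
$$
a(y)=\int k(x,y)h(x)\,dx,\qquad a(y)^2\le S(y)\int h^2 . \tag{3}
$$
Indeed, both sides of the identity are centered and have derivative $h$. The bound follows from the Cauchy–Schwarz inequality.

Define the quadratic form
$$
Q_r(a)=\int\big\{(2w-\bar w)h^2+4r\,wzh-r(1-r)\,wz^2\big\}-rB(a). \tag{4}
$$
We have $dS'=2\,dF$, the endpoint values of $S'$ are $-1$ and $1$, and
$$
S'\,(S^{r-1}a^2)'=2wzh-(1-r)wz^2. \tag{5}
$$
Integration by parts therefore gives
$$
2\int S^{r-1}a^2\,dF=B(a)-\int\{2wzh-(1-r)wz^2\}. \tag{6}
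$$
Consequently, for every $a\in H^1(J)$,
$$
Q_r(a)=\int\big\{(2w-\bar w)h^2+r(1-r)\,wz^2\big\}+rB(a)-4r\int S^{r-1}a^2\,dF. \tag{7}
$$

**Lemma 2.** *The exponent $p=1+r$ is admissible if and only if $Q_r(a)\ge0$ for all $J$, all $F\in\mathcal D(J)$ and all centered $a\in H^1(J)$.*

**Proof.** Let $h\in C^1(J)$ vanish at both endpoints, and let $a$ be its centered primitive. For small $|\varepsilon|$, the cdf $F_\varepsilon=F+\varepsilon h/2$ belongs to $\mathcal D(J)$. By (3),
$$
S_{F_\varepsilon}=S+\varepsilon a+\frac{\varepsilon^2}4\int h^2 .
$$
It follows that
$$
\frac1p\,\frac{d^2}{d\varepsilon^2}M_p(F_\varepsilon)\Big|_{\varepsilon=0}=\frac{\bar w}2\int h^2+r\int S^{r-1}a^2\,dF+\int wah' .
$$
Here $\int wah'=-\int(wh^2+rwzh)$. By (6), the right-hand side equals $-Q_r(a)/2$.

Every segment in $\mathcal D(J)$ has a direction of this type. Such functions $h$ are dense in $L^2(J)$, and $Q_r$ is continuous on $H^1(J)$. The result follows from Lemma 1 and the density of $\mathcal D(J)$. ∎

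By affine invariance, it suffices in Lemma 2 to consider *normalized* $F$, meaning that the median is $0$ and $S(0)=1$. For such $F$, put $q=\min(F,1-F)$ and $v=1-2q=|S'|$. The function $S$ is monotone on each side of $0$, and
$$
S\ge1,\qquad\int q^2=1,\qquad \int f\,dF=f(0)+\int \operatorname{sgn}(x)\,qf'\quad\text{for } f\in H^1(J). \tag{8}
$$

## Appendix B. Exponents that are not admissible

Suppose that $1+r$ is admissible. Let $F\in\mathcal D(J)$, let $y$ be interior to $J$, and take $h=\delta^{-1/2}\mathbf 1_{[y,y+\delta]}$. Its centered primitive satisfies $\sup|a|\le\sqrt\delta$, so $Q_r(a)\to2w(y)-\bar w$ as $\delta\to0$. Lemma 2 gives
$$
\int S_F^{\,r}\,dF\le 2\,S_F(y)^r. \tag{9}
$$
By approximation, (9) holds for every non-degenerate compactly supported $F$ and every real $y$. If $r<0$, letting $y\to\infty$ gives a contradiction. Hence no $p<1$ is admissible.

Now let $r_0=7/18$ and $t(s)=\frac34s^{r_0-1}$ for $s\ge1$. Under the probability density $\frac29s^{-11/9}$ on $[1,\infty)$, the mean of $t$ is $1/5$. Jensen's inequality gives
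$$
\frac12\int_1^\infty\frac{t^2}{1+t}\,ds=\frac{81}{64}\int_1^\infty\frac{1}{1+t}\cdot\frac29s^{-11/9}\,ds\ge\frac{81}{64}\cdot\frac56>1 .
$$
We may therefore choose $T<\infty$ with $\frac12\int_1^Tt^2/(1+t)\,ds=1$.

Put $x(s)=\int_1^s\{1+t(\sigma)\}\,d\sigma$. Let $X$ be symmetric, with $|X|\le x(T)$ and
$$
\mathbb P\big(|X|>x(s)\big)=\frac{t(s)}{1+t(s)},\qquad1\le s<T .
$$
Its cdf $F$ satisfies
$$
S_F(0)=2\int_1^T\Big\{\frac{t}{2(1+t)}\Big\}^2(1+t)\,ds=1.
$$
Also $2F(x(s))-1=1/x'(s)$, so $S_F(\pm x(s))=s$. Hence
$$
\int S_F^{\,r_0}\,dF=1+\int_1^Tr_0s^{r_0-1}\frac{t}{1+t}\,ds=1+\frac{4r_0}3\cdot2=\frac{55}{27}>2 .
$$
Since $S_F\ge1$, inequality (9) fails at $y=0$ for every $r\ge r_0$. Thus no $p\ge25/18$ is admissible. ∎

## Appendix C. Proof that 6/5 is admissible

Let $r=1/5$, let $F$ be normalized, and let $a$ be centered. Put $\rho=2w-\bar w$ and $C=\{x\in J:q(x)\ge1/8\}$. We control the negative term in (7) by a Schur test on $C$ and by a Hardy-type integration by parts outside $C$.

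*Step 1: a lower bound on $\rho$.* Use (8), the Cauchy–Schwarz inequality, $v\le 1$, and the substitution $s=S(x)$ on each side of $0$:
$$
\bar w-1=\int q|w'|\le\Big(2\int_1^\infty r^2s^{2r-2}\,ds\Big)^{1/2}=\sqrt{2/15}<\frac12 .
$$
Since $w\ge1$ and $\bar w\geq 1$, it follows that
$$
w/2\le\rho\le2w-1\le w^2. \tag{10}
$$

*Step 2: $\int q^2/\rho\le5/4$.* Let $\rho_0=2-\bar w=1-\int q|w'|>0$. By (10) and the bound $5w^4|w'|=v\le1$,
$$
1-\frac{\rho_0}\rho=\frac{2(w-1)}\rho\ge10\,w^2(w-1)\,|w'| .
$$
Using $\int q^2=1$ and $q\le1/2$, we obtain
$$
\begin{aligned}
\rho_0\Big(\frac45\int\frac{q^2}\rho-1\Big)+\frac15
&=\int\Big\{q|w'|-\frac45q^2\Big(1-\frac{\rho_0}\rho\Big)\Big\}\\
&\le\int\{q-8w^2(w-1)q^2\}\,|w'|\\
&\le2\int_1^\infty\min\Big\{\frac12,\frac1{32\,s^2(s-1)}\Big\}\,ds\\
&\le\frac1{16}\Big(1+\log17-\frac{16}{17}\Big)<\frac15 .
\end{aligned}
$$
The last integral was split at $s=17/16$. This proves the claim.

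*Step 3: the central part.* For almost every $x$,
$$
|k(x,y)|=q(x)+v(x)\,\mathbf 1\{x\text{ lies between }0\text{ and }y\}. \tag{11}
$$
By (10), $q/\rho\le1/w$. Step 2 then gives
$$
\int|k(x,y)|\,\frac{q}{\rho}\,dx\le\frac54+\int_1^{S(y)}s^{-1/5}\,ds=\frac54S(y)^{4/5}.
$$
Applying the Cauchy–Schwarz inequality to (3), we get for $y\in C$
$$
\frac45S(y)^{-4/5}a(y)^2\le\int|k(x,y)|\,\frac{\rho h^2}{q}\,dx .
$$
By (11), $\int_C|k(x,y)|\,dF(y)=\frac34q+v\,(q-\frac18)_+$. This equals $\frac34q$ for $x\notin C$, and $q-2(q-\frac14)^2\le q$ for $x\in C$. Integrating in $y$ yields
$$
4r\int_CS^{r-1}a^2\,dF\le\int_C\rho h^2+\frac34\int_{J\setminus C}\rho h^2. \tag{12}
$$

*Step 4: the outer part.* Put $j=0$ on $C$ and $j=2-3/(2v)$ outside $C$, so that $0\le j\le1/2$. The function $jS'$ is Lipschitz, has derivative $4F'\mathbf 1_{J\setminus C}$, and takes the values $-1/2$ and $1/2$ at the endpoints. By (5),
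$$
4\int_{J\setminus C}S^{r-1}a^2\,dF=\frac12B(a)-\int j\{2wzh-(1-r)wz^2\}.
$$
Substituting this in (7) and dropping the term $rB(a)/2\ge0$ gives
$$
Q_r(a)\ge\int\Big[\rho h^2+rw\big\{2jzh+(1-r)(1-j)z^2\big\}\Big]-4r\int_CS^{r-1}a^2\,dF .
$$
On $C$, the term in braces is non-negative. Outside $C$, minimizing over $z$ and using (10) gives
$$
rw\big\{2jzh+(1-r)(1-j)z^2\big\}\ge-\frac{r\,j^2}{(1-r)(1-j)}\,wh^2\ge-\frac{wh^2}8\ge-\frac{\rho h^2}4 .
$$
Together with (12), this proves $Q_r(a)\ge0$. Lemma 2 concludes the proof. ∎

## Appendix D. Proof that the admissible exponents form an interval

Fix a normalized $F\in\mathcal D(J)$ and define
$$
\Lambda(r)=\inf\Big\{Q_r(a):\ a\text{ centered},\ \int h^2=1\Big\}.
$$
By (3) and (4), the maps $r\mapsto Q_r(a)$ are locally Lipschitz, uniformly over these $a$. Hence $\Lambda$ is continuous. The next lemma prevents it from climbing back to zero.

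**Lemma 3.** *Suppose that $0<r<\sqrt3/4$, $\bar w\le2$ and $-1<\Lambda(r)<0$. Then $\Lambda(r+\delta)<\Lambda(r)$ for all sufficiently small $\delta>0$.*

**Proof.** Put $b=\bar w+\Lambda(r)$, so that $0<b<\bar w\le2$. Let $D(a)=Q_r(a)-\Lambda(r)\int h^2$. This form is given by (4) or (7) with $b$ in place of $\bar w$, and it is non-negative on centered functions. We write $D(\cdot,\cdot)$ for the associated symmetric bilinear form.

*Step 1: a minimizer.* Take a minimizing sequence $a_n$ for $\Lambda(r)$, so that $D(a_n)\to0$. Along a subsequence, it converges weakly in $H^1(J)$ and uniformly to a centered function $a$. The term $\int(2w-b)h^2$ is weakly lower semicontinuous, and all other terms converge. Hence $D(a)=0$.

If $a$ were zero, we would have $\liminf D(a_n)\ge2-b>0$, which is impossible. We may therefore rescale $a$ so that $\int h^2=1$. Then $Q_r(a)=\Lambda(r)$. Moreover, $D(a,\cdot)$ vanishes on centered functions, so that
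$$
D(a,\phi)=\lambda\int\phi\,dF\quad\text{for all }\phi\in H^1(J),\qquad\text{where }\lambda=D(a,1). \tag{13}
$$

*Step 2: $|\lambda|\le4r$.* By (3) and (8), $S^{r-1}|a|\le S^{r-1/2}\le1$. Let $\phi$ be either $\max(a,0)$ or $\min(a,0)$. Then $D(a,\phi)=D(\phi)$, and (7) and (13) give
$$
\lambda\int\phi\,dF\ge-4r\int S^{r-1}\phi^2\,dF\ge-4r\int|\phi|\,dF .
$$
Since $a$ is centered and non-zero, $\int|\phi|\,dF>0$ for both choices. They give $\lambda\ge-4r$ and $\lambda\le4r$, respectively.

*Step 3: an identity for the derivative in $r$.* Let $\ell=\log S$, and let $\dot Q=\partial_rQ_r(a)$ with $a$ held fixed. From (4),
$$
\begin{aligned}
\dot Q={}&\int\Big\{\Big(2w\ell-\int w\ell\,dF\Big)h^2+4(1+r\ell)\,wzh-\big[1-2r+r(1-r)\ell\big]wz^2\Big\}\\
&-\sum_{\partial J}(1+r\ell)S^{r-1}a^2 .
\end{aligned}
$$
Put $\kappa=(2+b)/4<1$ and $\eta=\ell+\kappa/r$. Since $(\eta a)'=\eta h+z$, polarizing (4) gives
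$$
\begin{aligned}
D(a,\eta a)={}&\int\Big\{\eta\big[(2w-b)h^2+4r\,wzh-r(1-r)wz^2\big]+(2w-b)zh+2r\,wz^2\Big\}\\
&-r\sum_{\partial J}\eta\,S^{r-1}a^2 .
\end{aligned}
$$
By (13), this equals $\lambda m$, where $m=\int a\ell\,dF$. Subtract the two displays and write $g=h/r$ and $u=r\ell=\log w$. We obtain
$$
\lambda m-\dot Q=r\int\Big\{\Pi g^2+b(w-1)zg+\frac{1-(1-r)\kappa}r\,wz^2\Big\}+(1-\kappa)B(a), \tag{14}
$$
where
$$
\Pi=\kappa(2w-b)-bu+\int w\log w\,dF .
$$

*Step 4: a pointwise bound.* Since $\kappa<1$, the coefficient of $wz^2$ inside the braces of (14) is at least $1$, and the boundary term is non-negative. We also have
$$
\kappa(2w-b)=\Big(1+\frac b2\Big)(w-1)+1-\frac{b^2}4,\qquad\int w\log w\,dF\ge\bar w-1\ge(b-1)_+ .
$$
For $0\le b\le2$, one has $b/2\ge b^2/4$ and $1-b^2/4+(b-1)_+\ge3/4$. Therefore
$$
\Pi\ge\Big(1+\frac{b^2}4\Big)(w-1)-bu+\frac34 .
$$
With $\zeta=z+bg/2$, the expression in braces in (14) is thus at least
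$$
(ug+z)^2+\frac34g^2+\Big[(w-1)\zeta^2-2u\,\zeta g+(w-1-u^2)g^2\Big].
$$
The bracket vanishes if $w=1$. If $w>1$, it is a quadratic form in $(\zeta,g)$ with positive first coefficient and determinant
$$
(w-1)^2-wu^2=w\{4\sinh^2(u/2)-u^2\}\ge0.
$$
So the bracket is always non-negative.

*Step 5: conclusion.* The function $a\ell$ vanishes at $0$ and has derivative $ug+z$. By (8) and the Cauchy–Schwarz inequality, $m^2\le\int(ug+z)^2$. Since $\int g^2=r^{-2}$, identity (14) and Step 4 give
$$
\lambda m-\dot Q\ge rm^2+\frac3{4r}.
$$
By Step 2,
$$
\dot Q\le4r|m|-rm^2-\frac3{4r}\le4r-\frac3{4r}<0 .
$$
Hence $\Lambda(r+\delta)\le Q_{r+\delta}(a)<Q_r(a)=\Lambda(r)$ for small $\delta>0$. ∎

Now let $1+r_1$ be admissible, with $r_1>0$. Then $\Lambda(r_1)\ge0$, and Appendix B gives $r_1<7/18<\sqrt3/4$. By (9) and $S\ge1$, we have $\int S^r\,dF\le2$ for all $r\le r_1$.

Suppose that $\Lambda(r')<0$ for some $r'\in(0,r_1)$. Choose $\varepsilon\in(0,1)$ with $\Lambda(r')\le-\varepsilon$. Let $r$ be the largest point of $[r',r_1]$ at which $\Lambda=-\varepsilon$. Then $r<r_1$ and $\Lambda>-\varepsilon$ on $(r,r_1]$, which contradicts Lemma 3.

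Thus $\Lambda\ge0$ on $(0,r_1)$ for every normalized $F$. By Lemma 2, every exponent in $(1,1+r_1)$ is admissible. ∎

## Appendix E. Proofs of the corollaries and of Theorem 2(a)

**Proof of Corollary 1.** Take a nested pair with bounded $Y$. The hypothesis applied to $tY$ gives $\mathbb E\psi(t\mathcal S_2)\le\mathbb E\psi(t\mathcal S_1)$. Divide by $\psi(t)$ and let $t\to\infty$. The scores are bounded by a constant $L$, and $\psi(ts)/\psi(t)\le\psi(tL)/\psi(t)$ stays bounded for $s\le L$. Dominated convergence gives (2). Lemma 1 and Theorem 1 then give $1\le p\le p_*$. ∎

**Proof of Corollary 2.** Let $F,G\in\mathcal P(J)$ and $F_\varepsilon=F+\varepsilon(G-F)$. With $k(t,y)=F(t)-\mathbf 1\{y\le t\}$ as before,
$$
G(t)-F(t)=-\int k(t,y)\,dG(y),\qquad\int\{k(t,x)-k(t,y)\}^2\,dt=|x-y|.
$$
Consequently,
$$
\partial_\varepsilon S_{F_\varepsilon}(x)\big|_{\varepsilon=0}=2\int k(t,x)\{G(t)-F(t)\}\,dt=\int\{|x-y|-S_F(x)-S_F(y)\}\,dG(y).
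$$
The right derivative of $M_p(F_\varepsilon)$ at $0$ is therefore $\int R_p(F,y)\,dG(y)-M_p(F)$. Taking $G=F$ proves the first assertion.

If $M_p$ is concave, it lies below its tangents. This says that $M_p(G)\le\int R_p(F,y)\,dG(y)$, which is propriety. Conversely, if $R_p$ is proper, then $M_p$ is an infimum of affine functionals and is concave. Lemma 1 and Theorem 1 complete the proof. ∎

**Proof of Theorem 2(a).** Let $\alpha=1/\gamma\in(1,p_*]$, and recall that $\mathbb P(Y>x)\sim cx^{-\alpha}$. We may assume $\overline\tau_1<\infty$. We have
$$
\mathbb E\mathcal S_i^p=\int_0^\infty px^{p-1}\,\mathbb P(\mathcal S_i>x)\,dx .
$$
For each fixed $x_0>0$, the quantity $(\alpha-p)\int_{x_0}^\infty x^{p-1-\alpha}\,dx$ tends to $1$ as $p\uparrow\alpha$, while the contribution of $[0,x_0]$ to $\mathbb E\mathcal S_i^p$ stays bounded. Every $p\in[1,\alpha)$ is admissible by Theorem 1. Therefore
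$$
\alpha c\,\underline\tau_2\le\liminf_{p\uparrow\alpha}\,(\alpha-p)\,\mathbb E\mathcal S_2^p\le\limsup_{p\uparrow\alpha}\,(\alpha-p)\,\mathbb E\mathcal S_1^p\le\alpha c\,\overline\tau_1 ,
$$
which is the required inequality. ∎
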